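# Every Small Counter Is a Laplace Mechanism up to a Residue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic counters keep an approximate number of events in very few bits. Some of them are known to be differentially private without added noise, by arguments that depend on their update rules. We show that the size of the memory already explains this.

Take any randomised counter with $S$ states. After $n\ge N$ requests, its whole state can be simulated, within total variation distance $\delta$, from two numbers. One is the output of the Laplace mechanism on $n$, with noise of scale $b$. The other is the residue of $n$ modulo a data-independent random $q\le 4S$. The scale is $b=\Omega\big(N/(S\ln(1/\delta))\big)$ once $N$ exceeds roughly $S^3$, and at most a factor $\log^3S$ is lost below that point. The dependence on $S$ is optimal, and the residue cannot be omitted in general.

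The residue disappears for large $N$ if, from every starting state, the counter offers any privacy at all at one fixed count. It also disappears for every counter after a short random initialisation. In both cases a counter with $O(\log\log n)$ bits is $(\mathrm{polylog}(n)/n,\,n^{-c})$-differentially private, whatever its design.

## 1 Introduction

Counting $n$ events exactly takes about $\log n$ bits. Morris [17] observed that $O(\log\log n)$ bits suffice for a randomised approximation, and many such probabilistic counters have been designed since.

Bojko, Grining and Klonowski [2] proved that two of them, the Morris Counter and the MaxGeo Counter, are differentially private as they stand. Their motivation was general: a device that compresses many counts into few states should not separate $n$ from $n+1$. Their proofs, however, use the exact distributions of the two counters. They asked about other counters and about group privacy.

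In this paper we treat all counters at once. The motivating principle is false as stated, because a one-bit counter can store the parity of $n$. We prove that modular counting is the only obstruction. Everything that an $S$-state counter knows about $n$ can be computed from a residue of $n$ and from $n$ perturbed by Laplace noise of scale about $n/S$. We assume nothing about the update rule. It may be inaccurate, non-monotone, periodic, or written with the aim of leaking data.

### 1.1 Paper structure and results

We write DP for differential privacy and put $\lambda=\ln(1/\delta)$. Our results are the following.

- Every counter with $S$ states is, up to error $\delta$, a post-processing of the Laplace mechanism and of a residue modulo some $q\le4S$. For large $N$ the noise has scale $\Omega(N/(S\lambda))$ (Theorem 1).
- The residue is not needed if the counter has some arbitrarily weak privacy, or if it is initialised with a binomial number of artificial requests. It is then DP with $\varepsilon=O(S\lambda/n)$ for large $n$, and group privacy follows (Theorem 2).
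- For counters that ignore each request with probability at least $1/2$, we give explicit constants for all $n$ (Theorem 3).
- The dependence on $S$ is optimal for fixed $\delta$, and the dependence on $\delta$ is optimal for fixed $S$ (Theorem 4).

Section 2 discusses earlier work. Sections 3–5 fix the definitions and the scenario. Section 6 states the theorems, and Section 7 draws consequences. The proofs are in Section 8, except for one lemma in the Appendix. Section 9 lists what remains open.

## 2 Previous and Related Work

**Differential privacy literature.** DP and the Laplace mechanism come from [9]; see [10] for background. Gupte and Sundararajan [14] characterised the mechanisms derivable from the discrete Laplace mechanism by an inequality on three consecutive counts. Lemma 3 uses an approximate form of their criterion. For some streaming problems privacy requires much additional memory [11]. Our implication runs from small memory to privacy.

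**Probabilistic counters and their applications.** The Morris Counter was analysed by Flajolet [12], and floating-point variants appear in [6]. Nelson and Yu [18] determined the optimal memory of approximate counting.

**Probabilistic counters and preserving privacy.** In [2], the Morris Counter is shown to be $(-\ln(1-16/n),\,0.00033)$-DP, and also DP with $\varepsilon=O(\log^2n/n)$ and vanishing $\delta$. Sketches related to the MaxGeo Counter are treated in [4, 22], saturating counters in [3], and a negative result for a stronger adversary is given in [7].

The most general earlier theorem that we know is due to Dickens, Thaler and Ting [8]. It covers the sketches whose state depends only on the set of hash values seen. Within that class it is stronger than ours, since its parameter is at most the number of bits, rather than the number of states. The class does not contain the Morris Counter. Theorem 4 shows that a bound polynomial in the number of bits is false for general counters.

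**Markov chains.** The closest structural result is by Grossman, Gupta and Sellke [13], in their lower bound for pseudo-deterministic counting. They show that after $S^{33}$ steps a constant fraction of the law of an $S$-state chain is, on a time window, a mixture of periodic sequences. We take from them the idea of hiding short return loops. We represent all but $\delta$ of the law and find the optimal time scale. Chrobak's normal form [5] is a nondeterministic analogue.

Lemma 1 has several relatives. The steepest increase property of phase-type densities [20, 23] is a one-sided bound in continuous time. Norris, Peres and Zhai [19] bound the probability of first hitting a state at time $t$ by $S/t$. The counting of gaps in our proof follows Aldous and Shepp [1]. Theorem 2(a) is a quantitative finite-state counterpart of the zero–two law [21]. Extracting a fair coin from two overlapping distributions is a classical device [16], also known as the Bernoulli part [15]. None of these results is assumed in our proofs.

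## 3 Differential Privacy Preliminaries

Distributions are row vectors, and $e_x$ is the point mass at $x$. For a vector, $\|\cdot\|$ is the $\ell_1$ norm. For a matrix it is the largest $\ell_1$ norm of a row, which is submultiplicative. Total variation distance is $d_{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|$.

The symbol $\log$ denotes the binary logarithm, and $C$ denotes a sufficiently large absolute constant. Throughout, $S\ge2$, $0<\delta\le1/8$ and $\lambda=\ln(1/\delta)$.

**Definition 1.** Distributions $\mu,\mu'$ are *$(\varepsilon,\delta')$-indistinguishable* if, for every event $E$,
$$\mu(E)\le e^\varepsilon\mu'(E)+\delta'\qquad\text{and}\qquad \mu'(E)\le e^\varepsilon\mu(E)+\delta'.$$
A mechanism that depends on the database only through a count $n$ is *$(\varepsilon,\delta')$-DP from $N$ on* if its outputs on $n$ and $n+1$ are $(\varepsilon,\delta')$-indistinguishable for all $n\ge N$.

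As in [2], the condition $n\ge N$ can be enforced by adding $N$ artificial requests.

**Example 1 (Laplace noise).** Let $\Lambda$ have density $e^{-|u|/b}/(2b)$; we call $b$ its scale. Then $n+\Lambda$ and $n+k+\Lambda$ are $(k/b,0)$-indistinguishable, and their total variation distance is at most $k/(2b)$.

## 4 Probabilistic Counters — preliminaries

**Definition 2.** A *counter with $S$ states* consists of an initial distribution $\nu$ and a stochastic $S\times S$ matrix $P$. Its state $M_n$ after $n$ increment requests has law $\nu P^n$. The counter is *lazy* if $P(x,x)\ge1/2$ for all $x$.

Every randomised program that keeps $s$ bits between requests is such a counter, with $S=2^s$.

**Example 2 (residues).** The counter that stores $n \bmod S$ has no privacy. A counter may also choose one of several moduli at random, or combine modular counting with random jumps.

Let $\Lambda$ be Laplace with scale $b$. For a positive integer $q$ put
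$$\tilde n_q=n+q\lceil\Lambda/q\rceil .$$
This is $n+\Lambda$ rounded up to the next integer congruent to $n$ modulo $q$. It is therefore determined by $q$, $n+\Lambda$ and $n\bmod q$.

**Definition 3.** A counter has a *$(b,\delta)$-Laplace form from $N$ on* if there is a random pair $(Y,q)$, consisting of a state and a positive integer, such that
$$d_{TV}\Big(\nu P^n,\ \mathbb E\big[e_YP^{(\tilde n_q-\lfloor N/2\rfloor)_+}\big]\Big)\le\delta\qquad\text{for all } n\ge N .$$
The pair must be independent of $\Lambda$, and its law must not depend on $n$. We call $q$ the *modulus*.

The simulator is thus the counter itself, started from another state and fed the noisy count.

**Fact 1.** *Suppose that a counter has a $(b,\delta)$-Laplace form from $N$ on, and that $q$ always divides $k$. Then $M_n$ and $M_{n+k}$ are $\big(k/b,\,(1+e^{k/b})\delta\big)$-indistinguishable for all $n\ge N$.*

Indeed, $n$ and $n+k$ have the same residue, so the two simulations apply the same post-processing to the two variables of Example 1. For $q=1$ this gives DP, and also privacy for groups of $k$ requests.

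## 5 Privacy-Preserving Survey via Probabilistic Counters

We use the scenario of [2]. Each respondent sends one bit to a trusted server. A positive answer triggers an increment request, and a negative answer leaves the counter untouched. The counter has no other input; in particular, it has no clock.

**Adversary.** The adversary knows $\nu$, $P$ and the answers of all respondents but one. It may have chosen $\nu$ and $P$ itself. At the end it reads the entire memory. It does not see the random bits used in updates. Section 7 allows several readings.

## 6 Formulation of main results

### 6.1 General result on all counters

**Theorem 1.** *Let $b\ge1$, and suppose that at least one of the following holds:*
$$\text{(i)}\quad N\ge C\,bS\lambda\log^3S,\qquad\qquad\text{(ii)}\quad N\ge C\big(bS\lambda+(S\lambda\log S)^3\big).$$
*Then every counter with $S$ states has a $(b,\delta)$-Laplace form from $N$ on, with modulus $q\le4S$. Each value of $q$ is either $1$ or a possible first-return time of some state.*

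### 6.2 Privacy without a residue

**Theorem 2.** *Let $b\ge1$. In each of the following cases, a counter with $S$ states has a $(b,\delta)$-Laplace form from $N$ on with $q=1$. In particular, it is $(1/b,4\delta)$-DP from $N$ on.*

*(a) For some integer $m\ge0$ and some $\gamma>0$, every state $x$ satisfies $d_{TV}(e_xP^m,e_xP^{m+1})\le1-\gamma$, and*
$$N\ge C\big(bS\lambda+(m+1)S^2\lambda^3/\gamma\big).$$

*(b) The matrix $P$ is arbitrary, $N\ge CbS\lambda$, and the counter is initialised with a secret $\mathrm{Bin}(t,1/2)$ number of artificial requests, where $t\ge CS^2\lambda^3$.*

If $e_xP^m$ and $e_xP^{m+1}$ are $(\varepsilon_0,\delta_0)$-indistinguishable for all $x$, then (a) holds with $\gamma=(1-\delta_0)e^{-\varepsilon_0}$. So any finite $\varepsilon_0$ and any $\delta_0<1$, at a single count, force $\varepsilon=O(S\lambda/n)$ for large $n$.

In (b), artificial noise with standard deviation $O(S\lambda^{3/2})$ suffices, independently of $n$. The resulting protection is that of noise of scale $\Omega(n/(S\lambda))$.

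### 6.3 Lazy Counter Privacy

**Theorem 3.** *For every lazy counter with $S$ states and all $0<a<n$, the states $M_{n-1}$ and $M_n$ are*
$$\left(-\ln\Big(1-\frac an\Big),\ \frac{a}{(n-a)\,(e^{a/(5S)}-1)}\right)\text{-indistinguishable.}$$
*Moreover, $d_{TV}(M_{n-1},M_n)\le 5S/(2n)$.*

Laziness without a memory bound gives only a distance of order $n^{-1/2}$, as $\mathrm{Bin}(n,1/2)$ shows.

### 6.4 Optimality

**Theorem 4.** *(a) For $S\ge400$ and $N\ge S^2$, there is a lazy counter with $S$ states such that $d_{TV}(M_N,M_{N+1})\ge S/(300N)$. Every $(b,1/8)$-Laplace form of this counter from $N$ on, with $q\le4S$, has $b\le300N/S$.*

*(b) For $N$ divisible by $840$ and every $\delta$, there is a two-state counter for which every $(b,\delta)$-Laplace form from $N$ on, with $q\le8$, has $N/b\ge\ln\frac{\delta^{-1/2}-1}2$.*

## 7 Practical applications

### 7.1 Particular counters and repeated readings

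**Example 3.** The Morris and MaxGeo Counters are lazy, and both satisfy $\Pr(M_n>S)\le(n+2)2^{-S}$. Fix $c>0$, truncate either counter at $S=\lceil(c+2)\log n\rceil$, and take $a=5cS\ln n$. Theorem 3 gives $\varepsilon=O(\log^2n/n)$ with additive error $O(n^{-c})$. This is the order of $\varepsilon$ in the asymptotic theorem of [2], obtained without the exact distribution.

**Example 4.** Suppose that a counter never returns to a state that it has left. Truncated Morris Counters of any base and floating-point counters are of this kind. The only possible return time is $1$, so Theorem 1 holds with $q=1$.

**Observation 1.** *Assume the hypothesis of Theorem 2(a). Divide the survey into any number of fixed epochs, each with at least $N$ requests, and reveal the memory after each epoch. The whole transcript is $(1/b,4\delta)$-DP.*

To see this, note that one answer affects the count of one epoch. The earlier readings have the same law under both inputs. Given them, apply Theorem 2(a) from the current state. The later readings are a post-processing, by the Markov property.

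### 7.2 Comparison of counters and the Laplace method

In [2], two counters are compared with Laplace noise by their variances. When $q=1$, our theorems show that any estimate computed from any counter can be reproduced, up to $\delta$, from the Laplace mechanism with the stated $\varepsilon$. There is also an elementary converse.

**Observation 2.** *Let $\mu_0,\dots,\mu_H$ be distributions with $d_{TV}(\mu_n,\mu_{n+1})\le\varepsilon$, where $0<\varepsilon\le\delta/\sqrt{8H}$. A lazy counter with $\lceil(2\varepsilon H/\delta)^2\rceil+1$ states, followed by a randomised read-out, produces each $\mu_n$ within distance $\delta$.*

Count each request with probability $p=4\varepsilon^2H/\delta^2\le1/2$, saturating at $\lceil pH\rceil$. Let $\hat n$ be the integer in $[0,H]$ nearest to $M_n/p$, and output a sample from $\mu_{\hat n}$. Then $\mathbb E|\hat n-n|\le2\sqrt{H/p}=\delta/\varepsilon$, which proves the claim.

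Consider counts in $[N,2N]$ and a fixed error, within the ranges of these results. A counter with $S$ states and no residue can be replaced by a DP mechanism with $\varepsilon N=O(S)$. Conversely, an $\varepsilon$-DP mechanism can be replaced by a counter with $O(1+(\varepsilon N)^2)$ states. For counting, the number of bits and $\log(\varepsilon N)$ are therefore the same resource, up to a factor of two and an additive constant.

## 8 Proofs

### 8.1 Main Theorem (Theorem 1)

**Roadmap of the proof.** For a stochastic matrix $A$, we call the factor $(I+A)/2$ a *coin*. It describes a step that is made or skipped with equal probability. The proof has five phases.

1. *Lazy phase.* With $S$ states, $t$ coins change the likelihood by only about $S/t$ per step (Lemmas 1 and 2).
2. *Laplace phase.* Hence $t$ coins can be exchanged for Laplace noise of scale about $t/S$ (Lemma 3).
3. *Conversion phase.* After about $S^2$ coins, every ordinary step can be treated as one more coin (Lemma 4).
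4. *Loop phase.* Every counter produces coins for $A=P^q$ by itself, for some $q\le4S$ (Lemmas 5 and 6).
5. *Final phase.* These facts are combined (Lemma 7).

We use two standard facts.

**Fact 2.** *A real vector $\sigma$ with total mass $1$ satisfies $\|\sigma\|=1+2\|\sigma_-\|$. It lies at distance $\|\sigma\|-1$ from the distribution $\sigma_+/\|\sigma_+\|$.*

**Fact 3 (Chernoff bound).** *If $Z_1,\dots,Z_k\in[0,1]$ each have conditional mean at least $p$ given the past, then $\Pr(\sum Z_i<kp/2)\le e^{-kp/8}$.*

In the first three phases, $A$ is any stochastic $S\times S$ matrix, and
$$L=\frac{I+A}2,\qquad D=L-I=\frac{A-I}2 .$$
All matrices that we multiply are polynomials or power series in one matrix, so they commute.

#### Lazy phase

**Lemma 1.** *Let $\nu$ be a distribution, $\mu_n=\nu L^n$ and $d_n=\mu_n-\mu_{n-1}=\nu L^{n-1}D$. For $n\ge1$ and $0<\beta\le1$,*
$$\sum_x\big(|d_n(x)|-\beta\mu_n(x)\big)_+\le\frac{\beta}{e^{\beta n/(5S)}-1}.$$

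*Proof.* Since $|D|\le L$ entrywise, we can write $d_n(x)=\mu_n(x)y_n(x)$ with $|y_n|\le1$. Put
$$s(u)=\operatorname{sgn}(u)\,(|u|-\beta)_+,\qquad W_n=\Big(\sum_x\mu_n(x)\,s(y_n(x))^2\Big)^{1/2}\le1-\beta .$$
By Cauchy–Schwarz, it suffices to bound $W_n$.

Draw $X$ from $\mu_n$ and $X'$ from $L(X,\cdot)$. Since $d_{n+1}=d_nL$, we have $\mathbb E[y_n(X)\mid X']=y_{n+1}(X')$. For all real $u,v$,
$$s(u)^2-s(v)^2-2s(v)(u-v)\ge(s(u)-s(v))^2 .$$
Indeed, the difference of the two sides is $2s(v)\big[(v-s(v))-(u-s(u))\big]$. This is nonnegative because $u-s(u)$ is the point of $[-\beta,\beta]$ nearest to $u$.

Write $U=s(y_n(X))$ and $f=s\circ y_{n+1}$. Take $u=y_n(X)$ and $v=y_{n+1}(X')$. The linear term has mean zero, so
$$W_n^2-W_{n+1}^2\ge\mathbb E\,(U-f(X'))^2 .$$
The state $X'$ is a fair choice between $X$ and a state $X^+$ drawn from $A(X,\cdot)$. Hence
$$\begin{aligned}W_n^2-W_{n+1}^2&\ge\tfrac12\,\mathbb E\big[(U-f(X))^2+(U-f(X^+))^2\big]\\&\ge\tfrac14\,\mathbb E\,(f(X^+)-f(X))^2=\tfrac12\,\mathbb E\,(f(X')-f(X))^2 .\end{aligned}\tag{1}$$

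We now use the number of states. The values of $f$, together with $0$, cut the real line into at most $S$ bounded intervals, which we call gaps. Let $g(x)$ be $\operatorname{sgn}f(x)$ times the sum of the squared lengths of the gaps between $0$ and $f(x)$. By Cauchy–Schwarz, $|g|\ge f^2/S$.

Also, $|g(x')-g(x)|$ is the sum of the squared gaps between $f(x)$ and $f(x')$. It is therefore at most $(f(x')-f(x))^2$. Wherever $f\ne0$, the number $y_{n+1}$ has the sign of $f$ and absolute value $\beta+|f|$. Thus
$$\begin{aligned}\mathbb E\,(f(X')-f(X))^2&\ge\mathbb E[g(X')-g(X)]=\sum_x\mu_{n+1}(x)\,y_{n+1}(x)\,g(x)\\&\ge\frac1S\sum_x\mu_{n+1}(x)\,(\beta+|f(x)|)\,f(x)^2\ge\frac{\beta W_{n+1}^2+W_{n+1}^3}{S},\end{aligned}$$
where the last step is Jensen's inequality. Together with (1), and writing $W=W_{n+1}$, this gives
$$W_n^2\ge W^2\Big(1+\frac{\beta+W}{2S}\Big).$$

It remains to solve this recurrence. On $[0,1/4]$ we have $\sqrt{1+z}\ge1+4z/9$. So $W_n\ge W(1+\kappa(\beta+W))$ with $\kappa=2/(9S)$. Put $r_n=W_n/(\beta+W_n)$, which is an increasing function of $W_n$. Then
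$$r_n\ge r_{n+1}\,\frac{1+\kappa(\beta+W)}{1+\kappa W}.$$
Since $\beta+W\le1$ and $\kappa/(1+\kappa)\ge1/(5S)$, it follows that
$$r_{n+1}\le r_n\Big(1-\frac{\kappa\beta}{1+\kappa}\Big)\le r_ne^{-\beta/(5S)}.$$
As $r_1\le1-\beta$, we get $r_n\le e^{-\beta n/(5S)}$. Finally, $W_n=\beta r_n/(1-r_n)$. ∎

For $t\ge2$ and $0<\beta\le1$, define
$$K_{t,\beta}=L^{t-2}\big(L^2-\beta^{-2}D^2\big).$$
Its rows sum to $1$. The next lemma says that it is almost stochastic.

**Lemma 2.** *Let $0<\eta\le1$. Then $\|K_{t,\beta}\|\le1+\eta$ in each of the following cases:*

*(a) $\beta t\ge15S\ln(7/\eta)$;*

*(b) $\beta\ge2/5$ and $t\ge40\ln(18/\eta)$.*

*Proof.* Let $n=\lfloor t/2\rfloor\ge t/3$ and $F_\pm=L^{n-1}(L\pm D/\beta)$. Then $K_{t,\beta}=L^{t-2n}F_+F_-$, so it suffices to show $\|F_\pm\|\le1+\eta/3$. By Fact 2, we need each row of $F_\pm$ to have negative mass at most $\eta/6$.

In case (a), Lemma 1 with $\nu=e_x$ bounds the negative mass of row $x$ by
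$$\frac1{e^{\beta n/(5S)}-1}\le\frac1{7/\eta-1}\le\frac\eta6 .$$

In case (b), let $Z\sim\mathrm{Bin}(n,1/2)$. Then $L^n=\mathbb E A^Z$ and $L^{n-1}D=\mathbb E[(2Z/n-1)A^Z]$. By Hoeffding's inequality, the negative mass is at most
$$\mathbb E\big(|2Z/n-1|/\beta-1\big)_+\le3e^{-2n/25}\le\eta/6 .\qquad∎$$

#### Laplace phase

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $\Lambda'$ be Laplace with scale $b'>0$, and let $t\ge C_1(1+Sb')\lambda$. For every distribution $\sigma$ there is a distribution $\sigma'$ such that, for all $j\ge1$,*
$$\Big\|\sigma L^tA^j-\mathbb E\big[\sigma'A^{(j-1+\lceil\Lambda'\rceil)_+}\big]\Big\|\le\delta+2e^{-j/b'} .$$

*Proof.* Put $\rho=e^{-1/b'}$ and
$$\beta=\frac{1-\rho}{1+\rho}=\tanh\frac1{2b'}\ge\frac25\min\Big\{1,\frac1{b'}\Big\}.$$
Let $K=K_{t+1,\beta}$. Then $\|K\|\le1+\delta$, by Lemma 2(a) if $b'\ge1$ and by Lemma 2(b) otherwise. By Fact 2, there is a distribution $\sigma'$ with $\|\sigma K-\sigma'\|\le\delta$. Substituting $\beta$ gives
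$$K=L^{t-1}\cdot\frac{I-\rho A}{1-\rho}\cdot\frac{A-\rho I}{1-\rho}.$$

Let $G_1,G_2,\xi$ be independent, where $\Pr(G_i=k)=(1-\rho)\rho^k$ for $k\ge0$ and $\xi$ is a fair bit. Then $\lceil\Lambda'\rceil$ has the law of $G_1-G_2+\xi$. Indeed, both laws give mass $\frac12(1-\rho)\rho^{k-1}$ to each of $k$ and $1-k$, for $k\ge1$. Summing geometric series, we find
$$\frac{I-\rho A}{1-\rho}\,\mathbb E A^{G_1}=I,\qquad\frac{A-\rho I}{1-\rho}\,\mathbb E\big[A^{j-1-G_2};\,G_2<j\big]=A^j-\rho^jI,\qquad\mathbb E A^\xi=L .$$
So the nonnegative matrix $R=\mathbb E[A^{j-1+G_1-G_2+\xi};\,G_2<j]$ satisfies $KR=L^t(A^j-\rho^jI)$. Consequently,
$$\|\sigma L^tA^j-\sigma'R\|\le\rho^j+\delta.$$
The event $G_2\ge j$, which $R$ omits, has probability $\rho^j$. ∎

#### Conversion phase

**Lemma 4.** *There is an integer $t_0=O(S^2\lambda^3)$, depending only on $S$ and $\delta$, with the following property. For every distribution $\sigma$ and every $m\ge0$, there is a distribution $\sigma'$ with*
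$$\|\sigma L^{t_0}A^m-\sigma'L^m\|\le\delta .$$

*Proof.* Set
$$k=\lceil\log(8/\delta)\rceil,\quad\eta=\frac\delta{4k},\quad a=15S\ln(7/\eta),\quad h=\lceil16a^2\rceil,\quad t_0=hk .$$
We use the identity $A=L^2-D^2$. For $u\ge h$ it gives
$$L^uA=\Big(1-\frac{a^2}{u^2}\Big)L^{u+2}+\frac{a^2}{u^2}\,K_{u+2,\,a/u},$$
and $\|K_{u+2,a/u}\|\le1+\eta$ by Lemma 2(a).

Put $r=\lfloor m/k\rfloor$, and apply this for $u=h,h+2,\dots,h+2r-2$. We obtain
$$L^hA^r=\theta L^{h+2r}+(1-\theta)B,\qquad 1-\theta\le\sum_{i\ge0}\frac{a^2}{(h+2i)^2}\le\frac{a^2}h\le\frac1{16}.$$
Here $B$ is a convex combination of matrices $K_{u+2,a/u}A^i$; if $r=0$, take $\theta=1$ and $B=I$. The rows of $B$ sum to $1$, and $\|B\|\le1+\eta$.

Take the $k$-th power. With $Z\sim\mathrm{Bin}(k,\theta)$,
$$\sigma L^{t_0}A^m=\mathbb E\big[\sigma A^{m-kr}B^{k-Z}L^{(h+2r)Z}\big].$$
Each vector under the expectation has total mass $1$ and norm at most $(1+\eta)^k\le1+\delta/2$. Moreover,
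$$\Pr(Z<k/2)\le2^k16^{-k/2}\le\delta/8.$$
So conditioning on $Z\ge k/2$ changes the expectation by at most $\delta/2$.

On this event $(h+2r)Z\ge(r+1)k\ge m$. The conditional expectation therefore equals $\sigma''L^m$, where $\sigma''$ has total mass $1$ and norm at most $1+\delta/2$. Fact 2 replaces $\sigma''$ by a distribution, at a further cost of $\delta/2$. ∎

#### Loop phase

We return to the counter. Write $L_\ell=(I+P^\ell)/2$. For a finite list $\boldsymbol\ell$ of positive integers, let $L_{\boldsymbol\ell}=\prod_iL_{\ell_i}$ and $|\boldsymbol\ell|=\sum_i\ell_i$.

Put $J=\lfloor\log(4S)\rfloor+1$, so that $4\le J\le4\log S$. The $J$ intervals $(u/2,u]$ with $u=4S/2^i$ and $0\le i<J$ cover $\{1,\dots,4S\}$. We call them *classes*.

**Lemma 5.** *For every state $x_0$ there are a random distribution $\sigma$ and a random list $\boldsymbol\ell$, with entries in $\{1,\dots,4S\}$, such that*
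$$e_{x_0}P^{8S}=\mathbb E[\sigma L_{\boldsymbol\ell}],\qquad|\boldsymbol\ell|\le8S,\qquad\mathbb E|\boldsymbol\ell|\ge\frac S{2J}.$$

*Proof.* Call a state *good* if the chain started there returns within $4S$ steps with probability at least $1/2$. Call it *bad* otherwise. For a good $x$, some class $(u/2,u]$ contains the first-return time with probability at least $1/(2J)$. Set $w(x)=\lfloor u\rfloor\ge1$.

We build a trajectory from $x_0$ in rounds. Each round has a charge, and we stop once the total charge is at least $4S$. Let $x$ be the current state.

- If $x$ is bad, append one step of the chain. The charge is $1$.
- If $x$ is good, sample a fresh path from $x$ until it first returns to $x$ or has made $w(x)$ steps. Toss an independent fair bit. Append the path if the bit is $1$, and discard it otherwise. The charge is $w(x)$ in both cases. If the path returned to $x$, add its length to $\boldsymbol\ell$ and call the bit *hidden*.

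The total charge is less than $8S$. It bounds both $|\boldsymbol\ell|$ and the length $\tau$ of the trajectory.

Each bit is independent of its path, so it could equally be tossed first. The trajectory is therefore a $P$-chain $(X_i)$ run up to a randomised stopping time $\tau$. By the strong Markov property,
$$e_{x_0}P^{8S}=\mathbb E\big[e_{X_\tau}P^{8S-\tau}\big].$$

A hidden bit affects neither the current state nor the charge. Condition on everything except the values $\xi_i$ of the hidden bits. These remain independent and fair, while $X_\tau$ and $\boldsymbol\ell$ are fixed. We have $\tau=\tau_0+\sum\ell_i\xi_i$, where $\tau_0$ is fixed and $\tau_0+|\boldsymbol\ell|\le8S$. Averaging over the $\xi_i$ gives the required identity, with
$$\sigma=e_{X_\tau}P^{8S-\tau_0-|\boldsymbol\ell|}.$$

To bound $\mathbb E|\boldsymbol\ell|$, continue the chain beyond $\tau$. Call a time $i\in\{0,\dots,4S-1\}$ *final* if $X_i$ does not recur in the next $4S$ steps. Each state has at most one final time, so there are at most $S$ final times. A time spent in a bad state is final with conditional probability more than $1/2$. Hence the expected number of times $i<4S$ with $X_i$ bad is at most $2S$.

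Bad rounds begin at distinct times of this kind, because the elapsed time never exceeds the charge. So the good rounds have expected total charge at least $2S$. Given the past, a good round at $x$ adds at least $\frac{w(x)}2\cdot\frac1{2J}$ to $|\boldsymbol\ell|$ in expectation. Therefore $\mathbb E|\boldsymbol\ell|\ge2S/(4J)$. ∎

These coins have different lengths. Lemma 8 in the Appendix exchanges them for coins of a single length, losing a factor $O(J)$.

**Lemma 6.** *Let $T\ge CSJ^3\lambda$. There is a random triple $(\sigma,q,t)$, where $\sigma$ is a distribution, such that*
$$\big\|\nu P^T-\mathbb E[\sigma L_q^t]\big\|\le\delta,\qquad q\le4S,\qquad qt\ge\frac T{2^{14}J^3}.$$
*Each value of $q$ is $1$ or a possible first-return time of some state.*

*Proof.* Let $k=\lfloor T/(8S)\rfloor\ge T/(16S)$. Apply Lemma 5 $k$ times. Each time, draw the starting state from the current distribution, beginning with $\nu$, and concatenate the lists. Absorb the leftover steps into the distribution. Since the matrices commute,
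$$\nu P^T=\mathbb E[\sigma L_{\boldsymbol\ell}].$$
Apply Fact 3 to the $k$ contributions to $|\boldsymbol\ell|/(8S)$, with $p=1/(16J)$. Except with probability $e^{-k/(128J)}$,
$$|\boldsymbol\ell|\ge\frac{Sk}{4J}\ge\frac T{64J}.$$

On this event, some class $(u/2,u]$ contains $R\ge T/(64J^2u)$ entries of the list. Thus
$$h:=\Big\lfloor\frac R{16J}\Big\rfloor\ge\frac T{2^{11}J^3u}\ge\frac T{2^{13}SJ^3}.$$
Apply Lemma 8 to these entries. It selects one of them, $q>u/2$. Except with probability $e^{-h/16}$, it yields $t\ge h/4$ factors $L_q$, and then $qt\ge T/(2^{14}J^3)$. All other factors are stochastic, and we absorb them into $\sigma$.

The two exceptional events have total probability at most $\delta/2$. On them, use any distribution with $q=1$ and $t=T$. ∎

#### Final phase

**Lemma 7.** *Let $b\ge1$, $N\ge CbS\lambda$ and $T=\lfloor N/6\rfloor$. Suppose that a random triple $(\sigma,q,t)$ satisfies*
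$$\big\|\nu P^{2T}-\mathbb E[\sigma L_q^t]\big\|\le2\delta,\qquad q\le4S,\qquad qt\ge5C_1bS\lambda .$$
*Then the counter has a $(b,2\delta)$-Laplace form from $N$ on, with modulus $q$.*

*Proof.* Fix the triple. We have $1+Sb/q\le5Sb/q$, so Lemma 3 applies with $A=P^q$, $b'=b/q$ and $\Lambda'=\Lambda/q$. Let $\sigma'$ be the distribution that it provides.

Put $n_0=\lfloor N/2\rfloor$, so that $n_0\ge3T\ge2T+q$. Draw $Y$ from $\sigma'P^{n_0-2T-q}$. Nothing so far depends on $n$.

For $n\ge N$, write $n-2T=qj+r$ with $0\le r<q$. Then $qj\ge n-n_0\ge N/2$. By Lemma 3, the vector $\sigma L_q^tP^{n-2T}$ lies within $\delta+2e^{-N/(2b)}$ of
$$\mathbb E\big[\sigma'P^{\,r+q(j-1+\lceil\Lambda/q\rceil)_+}\big].$$
If $\tilde n_q\ge n_0$, this exponent equals $(n_0-2T-q)+(\tilde n_q-n_0)$. The opposite event has probability at most $\frac12e^{-N/(2b)}$. Averaging over the triple gives
$$\big\|\nu P^n-\mathbb E\big[e_YP^{(\tilde n_q-n_0)_+}\big]\big\|\le3\delta+3e^{-N/(2b)}\le4\delta .\qquad∎$$

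*Proof of Theorem 1.* Let $T=\lfloor N/6\rfloor$. Under either hypothesis, Lemma 6 applies and gives a triple $(\sigma,q,t)$.

Under (i), we have $qt\ge5C_1bS\lambda$. Apply Lemma 7 to $(\sigma P^T,q,t)$.

Under (ii), we have $t\ge T/(2^{16}SJ^3)\ge t_0$. Apply Lemma 4 with $A=P^q$ and $m=\lfloor T/q\rfloor$ to the distribution $\sigma L_q^{t-t_0}P^{T-qm}$. It gives
$$\|\sigma L_q^tP^T-\sigma'L_q^m\|\le\delta.$$
Since $qm\ge T/2\ge5C_1bS\lambda$, Lemma 7 applies to $(\sigma',q,m)$.

In both cases the error is $2\delta$. Replacing $\delta$ by $\delta/2$ changes only $C$. ∎

### 8.2 Privacy without a residue (Theorem 2)

*Proof.* Let $T=\lfloor N/6\rfloor$.

(a) Let $\pi_x$ be the entrywise minimum of $e_xP^m$ and $e_xP^{m+1}$. Its mass is at least $\gamma$, and
$$e_xP^{m+1}=\tfrac12e_xP^{m+1}+\tfrac12(e_xP^m)P\ge\pi_xL_1 .$$
Hence $e_xP^{m+1}=\mathbb E[\sigma L_1^Z]$ for a random distribution $\sigma$ and a bit $Z$ of mean at least $\gamma$.

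Compose $k=\lfloor T/(m+1)\rfloor$ such identities, as in Lemma 6. By Fact 3, we obtain at least $\gamma k/2\ge t_0$ factors $L_1$, except with probability $e^{-\gamma k/8}\le\delta/2$. So $\nu P^T$ is within $\delta$ of $\sigma L_1^{t_0}$ for some distribution $\sigma$. By Lemma 4, $\nu P^{2T}$ is within $2\delta$ of some $\sigma'L_1^T$.

(b) The initial distribution has the form $\sigma L_1^{t_0}$. By Lemma 4, the law after $2T$ requests is within $\delta$ of some $\sigma'L_1^{2T}$.

In both cases, apply Lemma 7 with $q=1$ and replace $\delta$ by $\delta/2$. The DP statement follows from Fact 1, since $1+e<4$. ∎

### 8.3 Lazy counters (Theorem 3)

*Proof.* The matrix $A=2P-I$ is stochastic, and $L=P$. Take $\beta=a/n$ in Lemma 1, and let $W$ be the bound given there. For every event $E$,
$$|\mu_n(E)-\mu_{n-1}(E)|\le\beta\mu_n(E)+W .$$
Rearranging in each direction shows that the two laws are $\big(-\ln(1-\beta),\,W/(1-\beta)\big)$-indistinguishable. Letting $\beta\to0$ in Lemma 1 gives $\|\mu_n-\mu_{n-1}\|\le5S/n$. ∎

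### 8.4 Optimality (Theorem 4)

*Proof.* (a) Let the counter advance on $\mathbb Z_S$ with probability $p=S^2/(400N)$, so that $M_n=\mathrm{Bin}(n,p)\bmod S$. Let $k=\lceil200N/S\rceil$, and let $U$ be uniform on $\{0,\dots,20S-1\}$. We compare the random counts $N+U$ and $N+k+U$. Both are at most $2N$.

Given the count, the binomial variable has variance at most $S^2/200$. By Chebyshev's inequality, it is within $S/5$ of its mean with probability at least $7/8$. Also $0\le pU\le S/20$ and $S/2\le pk\le S/2+p$. So, measured from $pN$, the two final states lie with probability at least $7/8$ in the arcs
$$[-S/5,\ S/4]\qquad\text{and}\qquad[3S/10,\ 3S/4+p],$$
respectively. These arcs are disjoint modulo $S$. Hence the two laws are at distance at least $3/4$.

The sequence $d_{TV}(M_n,M_{n+1})$ is non-increasing. Therefore $k\,d_{TV}(M_N,M_{N+1})\ge3/4$, which gives the first claim.

Now suppose that a Laplace form exists. Given $q$, replace $k$ by the nearest multiple of $q$. This moves it by at most $2S$, and so changes the law of the second count by at most $1/10$. For the same $U$, the two counts now have the same residue. By Example 1,
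$$\frac34\le2\cdot\frac18+\frac1{10}+\frac{k+2S}{2b}.$$
Since $k+2S\le203N/S$, this gives $b\le300N/S$.

(b) Let the counter leave its initial state for an absorbing one with probability $p$, where $(1-p)^N=\sqrt\delta$. Every $q\le8$ divides $N$. Apply Fact 1 to the counts $N$ and $2N$, and to the event of being in the initial state. It gives
$$\sqrt\delta\le e^{N/b}\delta+(1+e^{N/b})\delta,$$
which rearranges to the claim. ∎

## 9 Conclusions and Future Work

The inherent privacy of probabilistic counters follows from their small memory. A counter with $S$ states retains only a count with Laplace noise of scale about $n/S$, together with one small residue. The residue vanishes under a very weak hypothesis, or after a short random initialisation.

Two quantitative gaps remain. Our bounds contain the product $S\ln(1/\delta)$, while the examples force only the sum $S+\ln(1/\delta)$. We also do not know whether the factor $\log^3S$ in Theorem 1(i) is needed.

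Theorem 1 is informative for $S$ up to about $\sqrt n$. Beyond that point, a residue and a noisy count can determine $n$. Sketches with many registers therefore still need arguments that use their structure, such as those of [8]. A natural next step is to let negative answers change the memory as well, and to ask whether every small-space algorithm run on a shuffled survey has a similar form.

## A Technical Lemma on Coins of Different Lengths

**Lemma 8.** *Let $\boldsymbol\ell$ be a list of $R$ integers from $\{1,\dots,4S\}$, and suppose that $h=\lfloor R/(16J)\rfloor\ge1$. There are an entry $q$ of the list, a random stochastic matrix $B$ that is a polynomial in $P$, and a random integer $t\ge0$, such that*
$$L_{\boldsymbol\ell}=\mathbb E[BL_q^t]\qquad\text{and}\qquad\Pr(t<h/4)\le e^{-h/16}.$$

*Proof.* Let $\xi_1,\dots,\xi_R$ be independent fair bits. For a set $H$ of indices put $\Sigma_H=\sum_{i\in H}\ell_i\xi_i$. Then $\prod_{i\in H}L_{\ell_i}=\mathbb E P^{\Sigma_H}$.

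First fix a set $H$ of size $r=16J$. For $i\in H$, let
$$\Delta_i=d_{TV}\big(\Sigma_{H\setminus\{i\}},\ \Sigma_{H\setminus\{i\}}+\ell_i\big).$$
By Pinsker's inequality, the mutual information between $\xi_i$ and $\Sigma_H$ is at least $\Delta_i^2/2$. Since the bits are independent, these mutual informations sum to at most the entropy of $\Sigma_H$. That variable takes at most $4Sr+1\le2^Jr$ values. As $J\ge4$,
$$\frac12\sum_{i\in H}\Delta_i^2\le\ln(2^Jr)\le\frac r8 .$$
So the average of the $\Delta_i$ is at most $1/2$.

Now choose uniformly an index $i_0$ and $h$ disjoint sets $H_1,\dots,H_h$, each consisting of $r-1$ other indices. Put $q=\ell_{i_0}$ and
$$\gamma_j=1-d_{TV}(\Sigma_{H_j},\Sigma_{H_j}+q).$$
Given the set $H_j\cup\{i_0\}$, the index $i_0$ is uniform in it. Hence $\mathbb E\gamma_j\ge1/2$. Fix a choice with $\sum_j\gamma_j\ge h/2$.

Let $\pi$ be the law of $\Sigma_{H_j}$, and put $\pi_0(k)=\min\{\pi(k),\pi(k+q)\}$. The total mass of $\pi_0$ is $\gamma_j$, and
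$$\pi(k)\ge\tfrac12\big(\pi_0(k)+\pi_0(k-q)\big).$$
Multiplying by $P^k$ and summing over $k$, we get
$$\mathbb E P^{\Sigma_{H_j}}=\gamma_jB_jL_q+(1-\gamma_j)B_j',$$
where $B_j$ and $B_j'$ are convex combinations of powers of $P$.

Multiply these identities over $j$, and then by the unused factors of $L_{\boldsymbol\ell}$. The number $t$ of factors $L_q$ is a sum of independent bits with total mean at least $h/2$. The Chernoff bound gives $\Pr(t<h/4)\le e^{-h/16}$. ∎
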